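# SHARP TAIL BOUNDS FOR THE CALMNESS MODULUS IN THE COMBINED APPROACH TO BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Zhu obtained KKT conditions for nonconvex bilevel programs by keeping both the lower level first order condition and the value function constraint, assuming that the latter can be penalized with a finite modulus. We determine how large this modulus is for random problems. Take any analytic bilevel program on a product of balls and add Gaussian polynomials of sufficiently high degree to both objectives. Consider the interior local solutions at which the follower stays a fixed distance from the boundary and all but one of the eigenvalues of the lower level Hessian exceed a fixed positive number. The probability that one of them has modulus greater than $t$ is of exact order $t^{-1/2}$ if the leader has at least two variables, and $t^{-2/3}$ if the leader has one. The eigenvalue restriction is unnecessary when either player has a single variable. In particular, the largest of these moduli is almost surely finite but has infinite mean. Adding higher order local optimality conditions for the follower does not remove the lower bounds.

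**Key words.** bilevel programming, partial calmness, weak calmness, value function, exact penalty, smoothed analysis

**AMS subject classifications.** 90C46, 90C26, 90C31

## 1. Introduction.

This paper is concerned with the bilevel program

$$
\text{BLPP}\qquad \min_{x\in X,\;y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min_{z\in Y}f(x,z),
$$

where $X\subset R^n$ and $Y\subset R^m$ are the closed unit balls and $F,f$ are $C^\infty$ near $X\times Y$. A feasible point $(x,y)$ is called *interior* if $x\in\operatorname{int}X$ and $y\in\operatorname{int}Y$. The other points of $S(x)$ may lie on the boundary of $Y$.

Mirrlees [13] showed that replacing the constraint $y\in S(x)$ by $\nabla_yf(x,y)=0$ can lose the solution. Ye and Zhu [15] gave a multiplier rule that covers his example. It assumes that a certain modulus is finite. We ask to what extent this modulus can be bounded for most problems.

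We write $H:=\nabla^2_{yy}f(x,y)$. For a function $\varphi$ of one variable, $\varphi[\tau_0,\dots,\tau_j]$ is its divided difference, with repeated nodes allowed. It is smooth and symmetric in the nodes, and it equals $\varphi^{(j)}/j!$ at some point of their convex hull. Besides the theorems of Danskin and Sard and the area and coarea formulas, we need two known facts.

**PROPOSITION 1.1** (Kergin interpolation [10, 12]). *Given $j+1$ nodes in $Y$, not necessarily distinct, and $\psi\in C^j(Y)$, there is a polynomial of degree at most $j$ that agrees with $\psi$ up to order $l-1$ at every node listed $l$ times. Its coefficients are bounded by $C\|\psi\|_{C^j}$, where $C$ depends only on $j$ and $m$.*

**PROPOSITION 1.2** (see [5]). *For a globally subanalytic map from a set of dimension $D$ to $R^D$, there is a number $N$ such that almost every fiber has at most $N$ points.*

### 1.1. The combined approach.

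Let $V(x):=\min_{z\in Y}f(x,z)$. Near an interior point, BLPP is equivalent to the combined program

$$
\text{CP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)\le0,\quad \nabla_yf(x,y)=0 .
$$

Put $F_\mu:=F+\mu(f-V)$. The following two notions come from [15, Definitions 3.1 and 3.5].

**DEFINITION 1.1.** Let $(x,y)$ be an interior local solution of BLPP. Its *partial calmness modulus* $\mu_p$ is the infimum of all $\mu\ge0$ for which $(x,y)$ is a local minimizer of $F_\mu$ on $\{\nabla_yf=0\}$. Its *weak calmness modulus* $\mu_w$ is the infimum of all $\mu\ge0$ for which $F_\mu'((x,y);v)\ge0$ whenever $\nabla(\nabla_yf)(x,y)v=0$.

**THEOREM 1.1** (Ye and Zhu [15, Theorem 2.1]). *If $\mu>\mu_w$, then there are $\beta\in R^m$, an integer $0\le k\le n+1$, distinct points $z^1,\dots,z^k\in S(x)\setminus\{y\}$, and numbers $\mu_i>0$ with $\sum\mu_i\le\mu$ such that*

$$
\nabla_xF(x,y)+\ell\big(\nabla_xf(x,\cdot)\big)=0,\qquad \nabla_yF(x,y)+H\beta=0. \tag{1.1}
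$$

*Here $\ell$, applied componentwise, is the functional*

$$
\ell(\psi):=\langle\beta,\nabla\psi(y)\rangle+\sum_{i=1}^k\mu_i\big(\psi(y)-\psi(z^i)\big). \tag{1.2}
$$

A multiplier with $k\ge1$ is called *abnormal* if it satisfies (1.1) with $F$ deleted. We shall use a standard exact penalty argument in the converse direction.

**PROPOSITION 1.3.** *Suppose that $H$ is positive definite at an interior local solution $(x,y)$. Then $\mu_w\le\mu_p$. If $\mu_p>t>0$, then either there is an abnormal multiplier, or (1.1) holds with $\sum\mu_i\ge t$. In both cases one can take $k\le n+1$.*

*Proof.* Locally $\{\nabla_yf=0\}$ is the graph of a smooth map $y(\cdot)$, and its tangent space is the kernel of $\nabla(\nabla_yf)$. Since $F_\mu$ is Lipschitz, $\mu_w\le\mu_p$.

Take a small open ball $U$ about $y$ and define

$$
\tilde F(x'):=F(x',y(x')),\qquad g(x'):=\max_{z\in Y\setminus U}\big[f(x',y(x'))-f(x',z)\big].
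$$

Then $f-V=\max\{0,g\}$ on the graph. If $\mu_p>t$, then $g(x)=0$, so the compact set

$$
W:=\{\nabla_xf(x,y)-\nabla_xf(x,z):z\in S(x)\setminus\{y\}\}
$$

is nonempty.

Suppose that $0\notin\operatorname{co}\big(W\cup(\nabla\tilde F(x)+tW)\big)$. By separation and Danskin's theorem, there is a direction in which both $g$ and $\tilde F+tg$ decrease at a uniform rate near $x$. From a point $x'$ close to $x$ with $g(x')>0$, this direction leads to a nearby point $x''$ with $g(x'')=0$. Then $\tilde F(x')+tg(x')\ge\tilde F(x'')\ge\tilde F(x)$, which contradicts $\mu_p>t$.

Hence $\vartheta\nabla\tilde F(x)+(1-\vartheta+\vartheta t)a=0$ for some $\vartheta\in[0,1]$ and some convex combination $a$ of at most $n+1$ points of $W$. If $\vartheta=0$, we obtain an abnormal multiplier with $\beta=0$. Otherwise divide by $\vartheta$ and take $\beta=-H^{-1}\nabla_yF$. ∎

### 1.2. Generic calmness and the size of the modulus.

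The closest earlier result is due to Ke, Yao, Ye, and Zhang [9]. They proved that partial calmness of the combined program is generic when $n=1$, allowing general lower level constraints; see [2] for a recent account. Ma, Yao, Ye, and Zhang [11] weakened partial calmness by adding second order conditions to CP. The idea that solutions of generic bilevel programs avoid degenerate lower level minimizers goes back to Dempe, Günzel, and Jongen [4]; see also [8]. These results are qualitative, and we know of no previous estimate for the distribution of the modulus.

We perturb a given problem at random, as in smoothed analysis [14]. A condition number given by the inverse distance to a real algebraic hypersurface has a tail $O(1/t)$ [3]. The calmness modulus turns out to have a heavier tail, of order $t^{-1/2}$ for $n\ge2$ and $t^{-2/3}$ for $n=1$. Thus for $n\ge2$ a penalty parameter that is exact with probability $1-\varepsilon$ must be at least of order $\varepsilon^{-2}$.

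The upper bounds concern analytic data and solutions with $y$ away from the boundary of $Y$. When $n,m\ge2$, they also require that $H$ have at most one small eigenvalue. Their proof must handle arbitrarily close lower level solutions. For this we use Kergin interpolation, which was applied to clustered zeros and critical points of random fields in [1, 6].

Section 2 starts from an example and shows that its behavior survives perturbation. Section 3 proves the two-sided estimate. Section 4 gives further examples.

## 2. An example.

*Example 2.1.* Let $n=2$, $m=1$, $0<|c|<1$, and

$$
F=x_1+\tfrac32y^2-cy,\qquad f=\tfrac14y^4+\tfrac12x_1y^2+x_2y .
$$

The lower level is the classical cusp catastrophe. Whenever $\nabla_yf(x,y)=0$,

$$
f(x,z)-f(x,y)=(z-y)^2\Big[\tfrac14(z+y)^2+\tfrac12(x_1+y^2)\Big]. \tag{2.1}
$$

Hence every feasible point satisfies $x_1+y^2\ge0$; for $|y|=1$ this is automatic. Since

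$$
F=(x_1+y^2)+\tfrac12(y-c)^2-\tfrac12c^2,
$$

the unique global solution is $x=(-c^2,0)$, $y=c$. There $S(x)=\{c,-c\}$, and (1.1) reads

$$
1+c\beta=0,\qquad \beta+2c\mu_1=0,\qquad 2c+2c^2\beta=0 .
$$

There is no abnormal multiplier, so Theorem 1.1 and Proposition 1.3 give

$$
\mu_w=\mu_p=\frac1{2c^2}.
$$

If $c$ is uniform on $(-1,1)$, the modulus exceeds $t\ge1$ with probability $(2t)^{-1/2}$.

We now show that this does not depend on the special form of the data. Let $(x^*,y^*)$ be interior, with $S(x^*)=\{y^*\}$, and let $\ker H$ be spanned by a unit vector $e$. Write $y=y^*+\tau e+u$ with $u\perp e$. Locally $f$ is strongly convex in $u$. Let $\varphi(x,\tau)$ be its local minimum value with respect to $u$. Minimality of $y^*$ gives $\varphi_\tau=\varphi_{\tau\tau}=\varphi_{\tau\tau\tau}=0$ at $(x^*,0)$.

**DEFINITION 2.1.** The point $(x^*,y^*)$ is a *cusp* if, at $(x^*,0)$, we have $\varphi_{\tau\tau\tau\tau}>0$ and the vectors $\nabla_x\varphi_\tau$ and $\nabla_x\varphi_{\tau\tau}$ are linearly independent.

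Suppose that $f^*$ has a cusp and that $f$ is $C^\infty$-close to $f^*$. The objects below are defined on a fixed neighborhood of the cusp and depend continuously on $f$, together with their derivatives. For $x$ near $x^*$, all of $S(x)$ is near $y^*$.

The set $M:=\{\nabla_yf=0\}$ is locally an $n$-dimensional manifold, which we identify with $\{\varphi_\tau=0\}$. On $M$,

$$
\varphi(x,\tau')-\varphi(x,\tau)=(\tau'-\tau)^2R(x,\tau,\tau'),\qquad R:=\varphi(x,\cdot)[\tau,\tau,\tau'].
$$

The function $R$ is strongly convex in $\tau'$. Let $\zeta(x,\tau)$ be its minimizer and $r(x,\tau)$ its minimum value, and put $\sigma:=\tau-\zeta$. The feasible set of BLPP is locally $M\cap\{r\ge0\}$.

The equation $\varphi(x,\cdot)[\tau,\tau,\zeta,\zeta]=0$ that defines $\zeta$ is symmetric in $\tau$ and $\zeta$. At the cusp of $f^*$ we therefore have

$$
\sigma=0,\qquad \partial_\tau\sigma=2,\qquad \partial_\tau r=0,\qquad \nabla_xr=\tfrac12\nabla_x\varphi_{\tau\tau}.
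$$

It follows that $M_0:=M\cap\{r=0\}$ is a hypersurface of $M$. The vector $\partial_\tau$ is tangent to $M_0$ at the cusp, so $d\sigma\ne0$ on $M_0$.

Consider a point of $M_0$ with $\sigma\ne0$. There $\varphi_{\tau\tau}=2R(x,\tau,\tau)>0$, so $H$ is positive definite. On $M$ we have $f-V=\max_{\tau'}\{-(\tau'-\tau)^2R\}$, and at this point the maximizers are $\tau$ and $\zeta$. If $v$ is tangent to $M$ and $dr(v)<0$, Danskin's theorem shows that the derivative of $f-V$ in the direction $v$ is $-\sigma^2dr(v)$. If the point is a local solution, then

$$
\mu_w\ \ge\ \frac{dF(v)}{\sigma^2\,dr(v)} . \tag{2.2}
$$

*The case $n\ge2$.* Evaluate $\nabla_xr$ at the cusp of $f^*$ and put

$$
F^*:=\langle\nabla_xr,x-x^*\rangle+C\big(|x-x^*|^2+|y-y^*|^2\big).
$$

The linear term differs from $r$ by terms of second order. For large $C$, the cusp is therefore the unique global solution for $(F^*,f^*)$, and it is a nondegenerate minimizer of $F^*$ on $M_0$.

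For nearby data, all global solutions are near the cusp. Indeed, limits of feasible points are feasible, and the feasible points over $x^*$ are near the cusp. These solutions lie on $M_0$ because $dF\ne0$ on $M$. Hence the global solution is unique and is the nondegenerate minimizer of $F$ on $M_0$. At this point $dF=\kappa\,dr$ on $M$, with $\kappa$ near $1$.

By the implicit function theorem, adding a linear function to $F^*$ can move the minimizer in any direction tangent to $M_0$. Choose a linear function $L$ so that $\sigma$, evaluated at the solution for $(F^*+cL,f^*)$, has derivative $1$ at $c=0$. For nearby data, this function of $c$ has derivative in $[\frac12,2]$ on a fixed interval and vanishes at some $c_0$ near $0$. Then (2.2) gives $\mu_w\ge\frac18(c-c_0)^{-2}$ for $c\ne c_0$.

*The case $n=1$.* Let

$$
F^*=y_1,\qquad f^*=\tfrac14y_1^4+xy_1+\tfrac12\sum_{j\ge2}y_j^2, \tag{2.3}
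$$

and let $(F,f)$ be near this pair. Apply the construction above to $f+\frac12cy_1^2$, regarding $(c,x)$ as the two parameters. Then $(c,\tau)$ are coordinates on $M$. In these coordinates $F$ is $C^1$-close to $\tau$, and by (2.1), $r$ is $C^2$-close to $\frac12(c+\tau^2)$.

Let $c_0$ be the value of $c$ at which $\min_\tau r=0$. For $c$ slightly less than $c_0$, the function $r(c,\cdot)$ has two zeros $\tau_-<\tau_+$. Both $\tau_+-\tau_-$ and the positive slope of $r(c,\cdot)$ at $\tau_+$ are $O(\sqrt{c_0-c})$. The point $\tau_+$ is a local solution of the bilevel program with this value of $c$.

At that point $\zeta\ne\tau_+$, since otherwise $\varphi_{\tau\tau}=\varphi_{\tau\tau\tau}=0$ and the slope would vanish. Thus $\zeta$ is a second lower level solution. Exchanging the roles of the two solutions gives $r(c,\zeta)=0$, so $\zeta=\tau_-$. By (2.2), $\mu_w$ is at least a constant times $(c_0-c)^{-3/2}$.

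We collect these conclusions.

**THEOREM 2.1.** (i) *Let $n\ge2$ and let $f^*$ have a cusp. There are a quadratic function $F^*$, a linear function $L$, numbers $b,\varepsilon>0$, and a $C^\infty$-neighborhood $\mathcal O$ of $(F^*,f^*)$ with the following property. For each $(F,f)\in\mathcal O$ there is $c_0\in(-\varepsilon,\varepsilon)$ such that, for $c_0-\varepsilon<c<c_0$, the problem with data $(F+cL,f)$ has a unique global solution, and at this solution*

$$
\mu_w\ge b\,(c_0-c)^{-2}.
$$

(ii) *Let $n=1$. There are $b,\varepsilon>0$ and a $C^\infty$-neighborhood $\mathcal O$ of the pair (2.3) with the following property. For each $(F,f)\in\mathcal O$ there is $c_0\in(-\varepsilon,\varepsilon)$ such that, for $c_0-\varepsilon<c<c_0$, the problem with data $(F,f+\frac12cy_1^2)$ has a local solution with*

$$
\mu_w\ge b\,(c_0-c)^{-3/2}.
$$

*In both cases $H$ is positive definite at the solution. By shrinking $\varepsilon$ and $\mathcal O$, the solution can be confined to any given neighborhood of the cusp in* (i), *or of the origin in* (ii).

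*Remark 2.1.* Near these solutions, every point satisfying $\nabla_yf=0$ is a nondegenerate local minimizer of the lower level. Suppose that we add to CP the second order conditions of [11], or any other condition on $(x,y)$ satisfied by all lower level local minimizers. Locally the penalized problem does not change, and so its partial calmness modulus obeys the same lower bounds.

## 3. The modulus of a randomly perturbed problem.

Fix functions $F_0,f_0$ that are real analytic near $X\times Y$, and an integer $d\ge2n+5$. Let $\Theta\cong R^D$ be the space of pairs of polynomials in $(x,y)$ of degree at most $d$, with the Euclidean norm on coefficients. We consider the data

$$
(F,f)=(F_0,f_0)+\theta,\qquad\theta\in\Theta .
$$

We assume that $\theta$ has a continuous positive density that decays faster than every power of $|\theta|$. Any nondegenerate Gaussian distribution qualifies, however small its variance.

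**DEFINITION 3.1.** Let $0<\gamma<\frac12$. A point $(x,y)$ is *$\gamma$-regular* if $x\in\operatorname{int}X$, $|y|\le1-\gamma$, and, when $m\ge2$, the second smallest eigenvalue of $H$ is at least $\gamma$.

No restriction is placed on the smallest eigenvalue or on the other lower level solutions. Let $N_w(t)$ and $N_p(t)$ be the numbers of $\gamma$-regular local solutions with $\mu_w>t$ and $\mu_p>t$, respectively.

**THEOREM 3.1.** *Let $\alpha=\frac12$ if $n\ge2$ and $\alpha=\frac23$ if $n=1$. There are $C_1,C_2>0$, depending on $F_0,f_0,n,m,d,\gamma$ and the density, such that*

$$
C_1t^{-\alpha}\ \le\ \mathbb P\big(N_w(t)\ge1\big)\ \le\ \mathbb E\,N_p(t)\ \le\ C_2t^{-\alpha}\qquad\forall t\ge1 .
$$

*If $n\ge2$, the lower bound remains true when only unique global solutions are counted. If $n=1$, the eigenvalue condition may be deleted from Definition 3.1.*

Consequently, for either modulus, the supremum over the $\gamma$-regular local solutions has a finite moment of order $q>0$ if and only if $q<\alpha$. Here the supremum of the empty set is taken to be zero.

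We begin with the equations satisfied by the lower level solutions. Fix $k\le n+1$, and let each of $Y_1,\dots,Y_k$ be either $\operatorname{int}Y$ or $\partial Y$. There are finitely many such choices. For distinct points $y\in\operatorname{int}Y$ and $z^i\in Y_i$, consider

$$
\nabla_yf(x,y)=0,\qquad f(x,z^i)=f(x,y),\qquad z^i\text{ is a critical point of }f(x,\cdot)|_{Y_i}. \tag{3.1}
$$

Write $(x',y')$ for the arguments of the data. Three kinds of variation are available in $\Theta$.

- **(V1)** Adding a polynomial in $y'$ to $f$ changes its $y$-derivatives up to order three at $y$, and up to order one at each $z^i$, in any prescribed way. This follows from Proposition 1.1, since $2k+3\le d$.
- **(V2)** Adding an affine function to $F$ changes $\nabla F$ arbitrarily.
- **(V3)** If $q$ is a quadratic polynomial with $\ell(q)=1$, adding $\langle v,x'-x\rangle q(y')$ to $f$ changes $\ell(\nabla_xf(x,\cdot))$ by $v$ and leaves $f(x,\cdot)$ unchanged.

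The next proposition is qualitative and is in the spirit of [4, 8]. We prove it in the form that we need.

**PROPOSITION 3.1.** *The following statements hold for almost every $\theta$.*

(i) *No interior feasible point with $H$ positive definite has an abnormal multiplier.*

(ii) *No interior local solution has $\dim\ker H=1$.*

(iii) *If $n\le6$, no feasible point with $y\in\operatorname{int}Y$ has $\dim\ker H\ge2$.*

*Proof.* Consider a system of equations in $\theta$ and some further unknowns, whose differential is onto at the solutions of interest. By Sard's theorem, such solutions exist only for a null set of $\theta$ in each of two situations. In the first, there are more equations than unknowns. In the second, the system is square and is homogeneous in a nonzero vector of multipliers, so that every solution is a critical point of the projection to $\Theta$.

(i) The system consisting of (3.1) and of (1.1) without $F$ is square in $(x,y,z^i,\beta,\mu_i)$ and is homogeneous in the multipliers. To see that its differential is onto, use successively (V1), a variation of $\beta$, and (V3). The last is available because $\ell(|\cdot-y|^2)<0$.

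(ii) Let $(\bar x,\bar y)$ be such a solution, let the unit vector $e$ span $\ker H$, and take $0<3\rho<1-|\bar y|$. For $|y-\bar y|<\rho$, the condition $y\in S(x)$ is equivalent to $\nabla_yf(x,y)=0$ together with

$$
f(x,z)-f(x,y)\ge0\qquad(z\in Y,\ |z-\bar y|\ge\rho),
$$

$$
\int_0^1(1-\xi)\,v^T\nabla^2_{yy}f(x,y+\xi hv)\,v\,d\xi\ge0\qquad(0\le h\le2\rho,\ |v|=1).
$$

Both index sets are compact. If $\nabla(\nabla_yf)$ is onto, apply John's multiplier rule [7] on the manifold $\{\nabla_yf=0\}$. Otherwise the equation $\nabla_yf=0$ has a nonzero multiplier by itself.

For $h>0$, the integral equals

$$
h^{-2}\big(f(x,y+hv)-f(x,y)-h\langle\nabla_yf(x,y),v\rangle\big).
$$

An active constraint of this kind therefore contributes terms already present in (1.1). An active constraint with $h=0$ has $v=\pm e$. Using Carathéodory's theorem to arrange $k\le n+1$, we obtain at $(x,y)=(\bar x,\bar y)$

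$$
\lambda_0\nabla_xF+\ell(\nabla_xf(x,\cdot))=0,\qquad
\lambda_0\nabla_yF+H\beta-\nu\nabla_y^3f[e,e,\cdot]=0. \tag{3.2}
$$

Here the term $-\nu\,e^T\nabla^2\psi(y)e$ has been added to (1.2), $\lambda_0\in\{0,1\}$, $\nu\ge0$, and the multipliers are not all zero. Since $y$ is a minimizer, we also have

$$
He=0,\qquad\nabla_y^3f[e,e,e]=0. \tag{3.3}
$$

The system (3.1)–(3.3) has one more equation than unknowns $(x,y,e,z^i,\beta,\mu_i,\nu)$. If $\lambda_0=1$, its differential is onto by (V1) and (V2).

If $\lambda_0=0$, delete the $e$-component of the second equation in (3.2). The resulting system is square and homogeneous in the multipliers. Its differential is onto by (V1), a variation of $\beta$ in $e^\perp$, and (V3). To justify (V3), note that either $\ell(|\cdot-y|^2)<0$, or $\beta$ is the only nonzero multiplier and $\ell$ is nonzero on a linear function.

(iii) Choose a plane $E\subset\ker H$. The gradient $\nabla_yf$ vanishes, $HE=0$, and the cubic form $\nabla^3_yf$ vanishes on $E$. By (V1), these are $m+(2m-1)+4$ independent equations. The unknowns $(x,y,E)$ have dimension $n+m+2(m-2)$, which is smaller when $n\le6$. ∎

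Now let $k\ge1$. Let $\mathcal M$ be the set of all $(\theta,x,y,z^i,\beta,\mu_i)$ that satisfy (3.1) and (1.1), with $x\in\operatorname{int}X$ and all $\mu_i>0$. It is globally subanalytic. By (V1) and (V2), it is a smooth manifold of dimension $D$.

Let $|\ell|$ be the Euclidean norm of the values of $\ell$ on the monomials of degrees one and two. On $\mathcal M$ define

$$
K:=(1+|\ell|^2)^{1/2},\qquad\lambda:=1/K,\qquad s:=|z^1-y|,\qquad w:=F(x,y).
$$

For $\Lambda\ge1$, let $\mathcal J\subset\mathcal M$ be the set on which $|\theta|\le\Lambda$, the point $(x,y)$ is $\gamma$-regular, and $z^1$ is a nearest point to $y$ among the $z^i$.

*In the rest of this section, the constants in $O(\cdot)$ are bounded by a fixed multiple of a fixed power of $\Lambda$. They do not depend on $t$ or on the point of $\mathcal J$.*

Since $\sum\mu_i|z^i-y|^2=-\ell(|\cdot-y|^2)$, Taylor's formula gives

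$$
\sum_i\mu_i|z^i-y|^2=O(K),\qquad \ell(\psi)=O\big(K\|\psi\|_{C^2}\big). \tag{3.4}
$$

Thus a large value of $\sum\mu_i$ forces $\lambda s^2$ to be small. The following lemma shows that $s$ and $\lambda$ can be varied at a controlled cost in the data, however closely the $z^i$ are clustered.

**LEMMA 3.1.** *There are $\rho>0$ and $K_0\ge2$, with $1/\rho=O(1)$ and $K_0=O(1)$, for which the following holds. At a point of $\mathcal J$, let $e$ be a unit eigenvector for the smallest eigenvalue of $H$, and put $\theta_e:=(\langle e,y'-y\rangle,0)\in\Theta$. Then there are tangent vectors $A,B$ of $\mathcal M$ such that*

(a) *both leave $x$ and all $z^i$ fixed, while $dy(A)=e$ and $dy(B)=0$;*

(b) *both $d\theta(A)$ and $d\theta(B)$ have the form $O(1)+O(K)\,\theta_e$;*

(c) *$|ds(A)|\ge\frac12$ if $s<\rho$, and $|d\lambda(B)|\ge\frac12$ if $K\ge K_0$.*

*Proof. Step 1: correcting a residual.* Suppose that a variation satisfies the linearization of (3.1) and leaves a residual $O(K)$ in the linearization of (1.1). Consider first the second equation of (1.1). Since $H\succeq\gamma I$ on $e^\perp$, a variation $O(K)$ of $\beta$ removes the part of its residual orthogonal to $e$. A variation $O(K)\theta_e$ removes the rest.

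The first equation still has a residual $O(K)$. If $K<2$, remove it by (V2). If $K\ge2$, use (V3) with a polynomial $q$ of norm $1/|\ell|\le2/K$. In both cases this last change of $\theta$ is $O(1)$. The corrected variation is tangent to $\mathcal M$.

*Step 2: the vector $B$.* Vary $(\beta,\mu_i)$ by $K(\beta,\mu_i)$. By (1.1), the residual is $-K\nabla F=O(K)$. Correct it by Step 1. The resulting variation of $\ell$ is $K\ell+O(K)$, so $dK(B)=|\ell|^2+O(K)$. This is at least $K^2/2$ when $K\ge K_0$ for a suitable $K_0=O(1)$.

*Step 3: moving $y$ while the $z^i$ stay fixed.* Use coordinates $y'=y+\tau e+u$ with $u\perp e$. The mixed block of $H$ vanishes in these coordinates. We can therefore choose $\rho$, with $1/\rho=O(1)$, so that the cylinder $Q:=\{|\tau|<\rho,\ |u|<\rho\}$ has three properties. It lies in $\operatorname{int}Y$, we have $\nabla^2_{uu}f\succeq\frac\gamma2I$ on it, and $\nabla_uf=0$ has a unique solution $u(\tau)$ in each slice, with $|u(\tau)|\le|\tau|$. Put

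$$
\Gamma(\tau):=y+\tau e+u(\tau),\qquad\varphi(\tau):=f(x,\Gamma(\tau))-f(x,y).
$$

By implicit differentiation, the derivatives of $\Gamma$ and $\varphi$ of any fixed order are $O(1)$. Moreover, $\Gamma'(0)=e$, $\varphi(0)=\varphi'(0)=0$, and $He=\varphi''(0)e$. By (3.1), each $z^i\in Q$ has the form $\Gamma(\tau_i)$, with $\tau_i\ne0$ and $\varphi(\tau_i)=\varphi'(\tau_i)=0$.

Take a cutoff function $\chi$ that is supported in $Q$, equals $1$ near $y$, and has derivatives $O(1)$. Define

$$
G:=-2\chi\,\frac{\varphi(\tau)}{\tau}.
$$

This function is smooth, with $\|G\|_{C^{2k+1}}=O(1)$. It satisfies

$$
G(y)=0,\qquad\nabla G(y)=-He,\qquad G(z^i)=0,\qquad\nabla G(z^i)=0\quad(1\le i\le k).
$$

By Proposition 1.1, there is a polynomial $g$ of degree at most $2k+1$ and norm $O(1)$ with the same values and gradients at these points. Varying $f$ by $g$ and $y$ by $e$ satisfies the linearization of (3.1).

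*Step 4: the multipliers for $A$.* Put $\hat\beta:=\beta-\sum_{z^i\in Q}\mu_i\tau_ie$. For small $\tau$ define

$$
\ell_\tau(\psi):=\langle\hat\beta,\nabla\psi(\Gamma(\tau))\rangle
-\sum_{z^i\in Q}\mu_i\tau_i^2\,(\psi\circ\Gamma)[\tau,\tau,\tau_i]
+\sum_{z^i\notin Q}\mu_i\big(\psi(\Gamma(\tau))-\psi(z^i)\big).
$$

Expanding the divided differences shows that $\ell_\tau$ has the form (1.2), with $y$ replaced by $\Gamma(\tau)$, and that $\ell_0=\ell$. We vary the multipliers by differentiating those of $\ell_\tau$ at $\tau=0$.

By (3.4), both $\sum_{z^i\in Q}\mu_i\tau_i^2$ and $\sum_{z^i\notin Q}\mu_i$ are $O(K)$. Applying $\ell_0$ to linear functions then gives $\hat\beta=O(K)$. Hence the derivative $\dot\ell$ of $\ell_\tau$ at $0$ satisfies

$$
\dot\ell(\psi)=O\big(K\|\psi\|_{C^3}\big).
$$

The first equation of (1.1) thus has residual $O(K)$.

For the second equation, keep $\chi$ fixed. The identity $H\beta=\ell(\chi\nabla_yf(x,\cdot))$ holds at all nearby solutions of (3.1), because $\chi\nabla_yf$ vanishes at $y$ and at every $z^i$. The variation of $H\beta$ is therefore

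$$
\dot\ell(\chi\nabla_yf)+\ell(\chi\nabla g)=O(K).
$$

Step 1 now produces a tangent vector $A$ satisfying (a) and (b). Finally, if $s<\rho$, then $z^1\in Q$ and $|ds(A)|=|\tau_1|/s\ge1/\sqrt2$. ∎

*Proof of Theorem 3.1.* By Proposition 3.1, almost surely $H$ is positive definite at every solution being counted, and none of these solutions has an abnormal multiplier. When $n=1$, part (iii) shows that this holds without the eigenvalue condition. Proposition 1.3 now gives the middle inequality. It also shows that each solution counted by $N_p(t)$ satisfies (1.1) and (3.1) with $\sum\mu_i\ge t$.

For the upper bounds it suffices to prove

$$
\int_{|\theta|\le\Lambda}N_p(t)\,d\theta=O(t^{-\alpha}). \tag{3.5}
$$

Indeed, we can then sum over the shells $\Lambda-1\le|\theta|\le\Lambda$, using the decay of the density.

*The upper bound for $n\ge2$.* Put $\mathcal J_t:=\mathcal J\cap\{\sum\mu_i\ge t\}$ and $\Omega:=d\theta_1\wedge\dots\wedge d\theta_D$. By the area formula, it is enough to show that $\int_{\mathcal J_t}|\Omega|=O(t^{-1/2})$. By (3.4),

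$$
\lambda s^2=O(1/t)\quad\text{on }\mathcal J_t. \tag{3.6}
$$

Let $\Phi:=(\theta,w)$, which is $O(1)$ on $\mathcal J$. We claim that at each point of $\mathcal J$ there are covectors $\omega_1,\dots,\omega_D$, each a linear combination of the $d\Phi_i$ with coefficients $O(1)$, such that

$$
|\Omega|\le2\,|\omega_1\wedge\dots\wedge\omega_D|,\qquad\omega_j(A)=O(1),\qquad\omega_j(B)=O(1). \tag{3.7}
$$

If $K<2$, take $\omega_j=d\theta_j$. If $K\ge2$, define a covector on $\Theta$ by

$$
\omega_1(\delta F,\delta f):=\ell(\delta f(x,\cdot)).
$$

Its norm is at least $|\ell|\ge K/2$, and it vanishes on $\theta_e$. Differentiate the first two equations of (3.1), combine them with the weights $\beta$ and $\mu_i$, and use (1.1). On the tangent space of $\mathcal M$ this gives

$$
\omega_1=\langle\nabla F,(dx,dy)\rangle=dw-\delta F(x,y).
$$

Hence $\omega_1$ has the required properties, although its norm on $\Theta$ is large.

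Complete $\omega_1/\|\omega_1\|$ to an orthonormal basis of covectors on $\Theta$ by $\tilde\omega_2,\omega_3,\dots,\omega_D$, where $\omega_3,\dots,\omega_D$ vanish on $\theta_e$. Put $\omega_2:=\tilde\omega_2/K$. Then $|\omega_1\wedge\dots\wedge\omega_D|=\|\omega_1\||\Omega|/K$, and Lemma 3.1(b) gives the remaining bounds in (3.7).

Consider the part of $\mathcal J_t$ where $s<\rho$ and $K\ge K_0$. Since $ds(B)=0$, we have $|(ds\wedge d\lambda)(A,B)|\ge\frac14$ there. Every form $\omega$ of top degree satisfies

$$
(ds\wedge d\lambda)(A,B)\;\omega=\pm\,ds\wedge d\lambda\wedge\omega(A,B,\cdot).
$$

Together with (3.7), this yields

$$
|\Omega|\le O(1)\sum_{i_1<\dots<i_{D-2}}\big|ds\wedge d\lambda\wedge d\Phi_{i_1}\wedge\dots\wedge d\Phi_{i_{D-2}}\big|.
$$

Apply the area formula and Proposition 1.2 to each map $(s,\lambda,\Phi_{i_1},\dots,\Phi_{i_{D-2}})$. These maps are defined on all of $\mathcal M$, so the bound on their fibers does not depend on $\Lambda$ or $t$. The integral of $|\Omega|$ is therefore at most $O(1)$ times the area of the set of pairs $(s,\lambda)$ allowed by (3.6). That area is

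$$
O(1)\int_0^1(\lambda t)^{-1/2}\,d\lambda=O(t^{-1/2}).
$$

Three parts of $\mathcal J_t$ remain.

- Where $s<\rho$ and $K<K_0$, we have $s=O(t^{-1/2})$. The same argument with $A$ and $ds$ alone gives $O(t^{-1/2})$.
- Where $s\ge\rho$ and $K\ge K_0$, we have $\lambda=O(1/t)$. The argument with $B$ and $d\lambda$ alone gives $O(1/t)$.
- The part where $s\ge\rho$ and $K<K_0$ is empty unless $t=O(1)$. In that case Proposition 1.2, applied to the map $\theta$, gives $O(1)=O(t^{-1/2})$.

This proves (3.5) for $n\ge2$.

*The upper bound for $n=1$.* We do not use the eigenvalue condition here. If $k=2$, then (3.1) has more independent equations than unknowns, so almost surely it has no solution. Let $k=1$, and put $z:=z^1$ and $a:=f_x(x,y)-f_x(x,z)$. Let $H_1$ be the Hessian of $f(x,\cdot)|_{Y_1}$ at $z$. The Jacobian of (3.1) with respect to $(x,y,z)$ is

$$
J=|a\det H\det H_1|.
$$

Eliminating $\beta$ from (1.1) gives $\mu_1a\det H=O(1)$. Thus $\mu_1\ge t$ implies $a\det H=O(1/t)$.

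For fixed $(x,y,z)$, equations (3.1) are affine in $\theta$. Let $J_\theta$ be the product of the singular values of their linear part. By the coarea formula, the integral in (3.5) is bounded by the integral of $J/J_\theta$, taken first over the relevant $\theta$ in the affine solution space and then over $(x,y,z)$. The inner domain has volume $O(1)$. Where $s\ge\gamma$, we have $1/J_\theta=O(1)$ by (V1) and compactness, and the contribution is $O(1/t)$.

If $s<\gamma$, then both $y$ and $z$ are interior minimizers. On the line through them, $f(x,\cdot)-V(x)$ has two double zeros, so its second derivative at each of them is $O(s^2)$. The two Hessians are positive semidefinite, and hence their determinants are $O(s^2)$. Since also $a=O(s)$,

$$
J=O\big(s^2\min\{s^3,1/t\}\big).
$$

Take orthonormal coordinates $(\tau,u)$ centered at $y$ in which $z=(s,0)$. On the polynomials $\tau,\tau^2,\tau^3,u_j,\tau u_j$, the linear part of (3.1) has determinant $\pm s^4s^{m-1}$. Hence $1/J_\theta=O(s^{-m-3})$. In polar coordinates for $z$, the contribution is at most

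$$
O(1)\int_0^\gamma s^{-2}\min\{s^3,1/t\}\,ds=O(t^{-2/3}).
$$

*The lower bounds.* If $n\ge2$, apply Theorem 2.1(i) to

$$
f^*=\tfrac14y_1^4+\tfrac12x_1y_1^2+x_2y_1+\tfrac12\sum_{j\ge2}y_j^2,
$$

which has a cusp at the origin. If $n=1$, apply Theorem 2.1(ii). In both cases $(F^*,f^*)\in\Theta$.

Multiplying both objectives by the same positive number changes neither the solutions nor the moduli. Fix $\Lambda\ge1$ so large that $\Lambda^{-1}(F_0,f_0)+\theta'\in\mathcal O$ for all $\theta'$ in some ball about $(F^*,f^*)$. Consider the line through $\Lambda\theta'$ in the direction $(L,0)$ if $n\ge2$, or $(0,y_1^2)$ if $n=1$.

By Theorem 2.1, this line contains an interval of length at least a constant times $t^{-\alpha}$ on which the solution described there has $\mu_w>t$. That solution is $\gamma$-regular if $\varepsilon$ and $\mathcal O$ are small. All these intervals lie in one bounded set, on which the density has a positive lower bound. Fubini's theorem completes the proof. ∎

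*Remark 3.1.* (i) Suppose that $n\le6$. Let $\Theta_0$ consist of those $\theta$ for which $\dim\ker H\le1$ at all feasible points with $|y|\le1-\gamma$. This set is open, and it has full measure by Proposition 3.1(iii). Over a compact subset of $\Theta_0$, the second eigenvalue has a positive lower bound. By (3.5), the upper bound therefore holds without the eigenvalue condition for every bounded density with compact support in $\Theta_0$.

(ii) For Gaussian perturbations with $n,m\ge2$, we have not proved the upper bound without the eigenvalue condition. Deleting that condition only enlarges the set of solutions counted, so the lower bound and the divergence of the mean are unaffected.

## 4. Illustrative examples.

A cusp appears in Mirrlees' problem as soon as the leader may also choose the distance between the two wells.

*Example 4.1.* Let

$$
f(x,y)=-x_1e^{-(y+x_2)^2}-e^{-(y-x_2)^2},
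$$

and translate $X$ so that its center is $x^*=(1,1/\sqrt2)$. The lower level objective in [13] and [15, Example 2.1] is the case $x_2=1$. We have

$$
f(x^*,y)=-2e^{-1/2}e^{-y^2}\cosh(\sqrt2\,y)=-2e^{-1/2}\big(1-\tfrac13y^4+\cdots\big).
$$

Since $\cosh\xi<e^{\xi^2/2}$ for $\xi\ne0$, the only minimizer is $y=0$. The functions

$$
f_y(x,0)=2x_2(x_1-1)e^{-x_2^2},\qquad f_{yy}(x,0)=(x_1+1)(2-4x_2^2)e^{-x_2^2}
$$

have independent gradients at $x^*$. Hence $(x^*,0)$ is a cusp, and Theorem 2.1(i) applies to this follower and to all nearby ones.

The upper bound can fail if only linear terms are perturbed.

*Example 4.2.* Keep $F$ from Example 2.1 and, for an integer $j\ge2$, let

$$
f=\frac{y^{2j+2}}{2j+2}+x_1\frac{y^{2j}}{2j}+x_2y .
$$

For $x_1<0$, the even part of $f$ has its minima at $\pm\sqrt{-x_1}$. No point strictly between them can minimize $f$, so feasibility again implies $x_1+y^2\ge0$. The unique global solution is again $x=(-c^2,0)$, $y=c$. Now (1.1) gives

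$$
\beta=-c^{1-2j},\qquad\mu_w=\mu_p=\frac1{2c^{2j}}.
$$

For uniform $c$, the tail is $(2t)^{-1/(2j)}$. Adding a small linear function of $y$ to $f$ merely shifts $x_2$ when $c$ is small. Thus linear perturbations of the two objectives admit no positive tail exponent valid for all polynomial problems.

Finally, the condition $|y|\le1-\gamma$ excludes a second source of large moduli.

*Example 4.3.* Let $n=m=1$, $Y=[0,2]$, $0<c<1$, and

$$
F=y,\qquad f=y^3-2cy^2+xy .
$$

On the curve $f_y=0$ we have $f(x,y)-f(x,0)=2y^2(c-y)$. Since $f(c^2,y)=y(y-c)^2$, the point $(c^2,c)$ is a local solution and $S(c^2)=\{0,c\}$. Equations (1.1) read

$$
\beta+c\mu_1=0,\qquad1+2c\beta=0,
$$

so both moduli equal $1/(2c^2)$. For uniform $c$, this family has a tail of order $t^{-1/2}$ although $n=1$. The large moduli arise when the follower's two solutions merge at the boundary of $Y$.
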